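# Exact Tracking by Sparse One-Step-Ahead Optimal Control of DeGroot Networks: A Budget Threshold for Constant Aperiodic Networks and Undecidability under Periodic Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the sparse one-step-ahead controller of Gentil and Bhaya drives a DeGroot network to a consensus goal from every initial state, however ties between optimal supports are resolved. For a constant network with aperiodic closed classes, the answer is a graph condition. Every closed class must contain a target, and the budget must exceed the largest number of mutually unreachable targets that lie on no cycle.

No computable criterion extends this characterization to periodic networks. For every positive rational penalty, tracking is undecidable with three targets, budget two, a fixed number of agents and a fixed period. Undecidability persists under every tie-breaking rule. Tracking is always exponential when it occurs, but the time needed to halve the error has no computable bound. With budget one, or with at most two targets, the problem is decidable.

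**Keywords:** one-step-ahead optimal control, DeGroot model, sparse control, exact tracking, Dilworth's theorem, undecidability

## 1. Introduction

In the DeGroot model [1], agents repeatedly replace their opinions by weighted averages. Gentil and Bhaya [2] add a controller that, after each averaging step, shifts at most $r$ agents of a target set $\mathcal T$ by a common amount. The agents and the amount minimize a one-step quadratic cost. They show that this sparse one-step-ahead optimal control (OSAOC) can be computed by sorting.

Their tracking results are of two kinds. A small-gain test [2, Corollaries 2 and 3] can be checked in advance but is only sufficient. A second result [2, Theorem 5] assumes that the realized trajectory contracts over each cycle [2, Assumption 1]. They list sharper graph conditions as an open direction. For fixed nonnegative influence directions, their companion paper [3] proves large-penalty stability on primitive networks and gives an unstable imprimitive example.

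We determine how far an a priori test can go for consensus goals. An optimal support never increases any agent's error, so the loop cannot diverge. It can still fail through *masking*: an agent that sustains the error is never selected, because other targets always offer at least as much immediate gain.

Global convergence is known to be undecidable for piecewise affine systems [4], saturated linear systems [5] and constrained linear model predictive control [6]. The closest result for opinion dynamics is Chazelle's Turing completeness of influence systems [7], where the switching rule is part of the construction. Here the rule is prescribed and only the averaging weights can be chosen. Moreover, the simulation in [7] shrinks at every step, so it vanishes on the limit trajectories that decide tracking. We need a computation that survives in the limit of a contracting system.

Several ingredients have precedents. Shrinking registers and linearization by monomials appear in [7]. Dube [8] and Jolivet and Kari [9] use contractions that read words at different speeds to prove undecidability results for fractals. We use Toeplitz words [10], and the idea of forcing a hierarchy comes from aperiodic tilings [11]. Encoding Diophantine equations in inequalities on a compact set follows Hatami and Norine [12].

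The paper makes three contributions.

1. **The exact minimum budget.** For constant networks with aperiodic closed classes, Theorem 1 gives a necessary and sufficient graph condition, checkable in polynomial time and independent of the weights and the penalty.
2. **Undecidability at the smallest parameters.** For periodic networks, tracking is undecidable with three targets and budget two (Theorem 2). It is decidable if either number is lowered (Proposition 2).
3. **The status of cycle contraction.** A periodic network tracks exactly when the contraction hypothesis of [2] holds uniformly over some multiple of the period (Proposition 1). That multiple has no computable bound (Corollary 1).

Section 2 collects properties of the controller and Section 3 proves the graph conditions. Sections 4 and 5 give the undecidability construction.

## 2. Sparse One-Step-Ahead Control with a Consensus Goal

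Let $W(k)\in\mathbb R^{n\times n}$ be row-stochastic with period $N_c\ge1$. Fix a target set $\mathcal T$, a budget $1\le r\le|\mathcal T|$ and a penalty $\gamma>0$. Since $W(k)\mathbf 1=\mathbf 1$, any consensus goal can be translated to $0$. With free response $z(k)=W(k)x(k)$, the controller of [2] is

$$
S(k)\in\operatorname*{arg\,max}_{S\subseteq\mathcal T,\ |S|\le r}V(S),
\qquad
V(S):=\frac{\big(\sum_{i\in S}z_i(k)\big)^2}{|S|+\gamma},
\tag{1}
$$

$$
x(k+1)=z(k)+u(k)\mathbf 1_{S(k)},
\qquad
u(k)=-\frac{\sum_{i\in S(k)}z_i(k)}{|S(k)|+\gamma}.
\tag{2}
$$

Agents in $S(k)$ are *selected*. A *trajectory* is a solution of (1)–(2) with any choice of maximizers. Nonzero real multiples of trajectories are trajectories.

**Definition 1 (Tracking).** The loop *tracks* if every trajectory starting at $k=0$ converges to $0$.

### 2.1. Componentwise Effect of an Optimal Support

**Lemma 1 (Selected errors shrink).** *Let $\vartheta:=\sqrt{1-1/(r+\gamma)}<1$.*

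*(i) If $i\in S(k)$, then $|x_i(k+1)|\le\vartheta|z_i(k)|$. Hence $|x(k+1)|\le W(k)|x(k)|$ componentwise, and $\|x(k)\|_\infty$ is nonincreasing.*

*(ii) If $z(k)$ does not vanish on $\mathcal T$, then $S(k)\neq\varnothing$, the selected $z_i(k)$ are nonzero with a common sign $\epsilon$, and $\epsilon z_j(k)\le\epsilon z_i(k)$ for all $i\in S(k)$ and $j\in\mathcal T\setminus S(k)$.*

*Proof.* Put $S=S(k)$ and $d=|S|+\gamma$. For $i\in S$, optimality gives

$$
0\le V(S)-V(S\setminus\{i\})
=du^2-\frac{(du+z_i)^2}{d-1}
=z_i^2-\frac{d}{d-1}(z_i+u)^2 .
$$

This rearrangement of the marginal condition in [2, Theorem 2] proves (i). In (ii), $V(S)>0$, so $u\ne0$, and (i) forces $z_iu<0$ on $S$. If $\epsilon z_j>\epsilon z_i$, exchanging $i$ for $j$ would increase $V$. ∎

**Lemma 2 (Masking by a pair).** *Let $\mathcal T=\{1,2,3\}$, $r=2$ and $(z_1,z_2,z_3)=(a,b,b)$ with $a\ne0$. Put*

$$
\tau:=\sqrt{\frac{2+\gamma}{4(1+\gamma)}}<\frac1{\sqrt2}.
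$$

*If target 1 is not selected, then $|b|\ge\tau|a|$. If $ab<0$ and $|b|>\tau|a|$, then target 1 is not selected.*

*Proof.* The best support avoiding target 1 has value $4b^2/(2+\gamma)$, while $V(\{1\})=a^2/(1+\gamma)$. When $ab<0$, Lemma 1(ii) excludes every other support containing target 1. ∎

### 2.2. Limit Trajectories and Cycle Contraction

**Lemma 3 (Limit trajectories).** *If a trajectory $x$ does not converge to $0$, there are integers $t_j\to\infty$ such that $\bar x(k):=\lim_jx(k+t_jN_c)$ exists for every $k\in\mathbb Z$. The limit is a two-sided trajectory of constant positive sup norm. Every continuous function of the state that is nonincreasing along $x$ is constant along $\bar x$.*

*Proof.* The states are bounded and there are finitely many supports. A diagonal argument makes the shifted states converge and the shifted supports stabilize for each $k$. Optimality in (1) is a closed condition, so $\bar x$ is a trajectory. A continuous nonincreasing function has a single limit along $x$, which is its value at every $\bar x(k)$. For the sup norm this limit is positive. ∎

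**Proposition 1 (Tracking is uniform cycle contraction).** *The loop tracks if and only if there is an integer $K\ge1$ such that every trajectory satisfies*

$$
\|x(KN_c)\|_\infty\le\tfrac12\|x(0)\|_\infty .
\tag{3}
$$

*Proof.* Iterating (3) gives exponential convergence. If (3) fails for every $K$, there are trajectories with $\|x(0)\|_\infty=1$ whose norms exceed $1/2$ for arbitrarily long times. A diagonal limit is a trajectory whose norm never falls below $1/2$. ∎

We call the least such $K$ the *halving time*. For a consensus goal and cycle length $N$, Assumption 1 of [2] reads

$$
\|x((t+1)N)\|_2\le a\|x(tN)\|_2\quad(t\ge0),\qquad a<1.
\tag{4}
$$

Inequality (3) gives (4) with $N=jKN_c$ and $a=2^{-j}\sqrt n$ for large $j$. Thus tracking is equivalent to (4) holding on all trajectories, with a common $a$, for some multiple $N$ of the period.

## 3. Graph Conditions for Exact Tracking

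### 3.1. The Minimum Budget on a Constant Network

For constant $W$, draw an arc $j\to i$ when $W_{ij}>0$. Self-loops count as cycles. A *closed class* is a strongly connected component that receives no arc from outside. It is *aperiodic* if its cycle lengths have greatest common divisor one.

Reachability partially orders the targets that lie on no cycle. Let $w$ be the largest number of such targets with no path between any two, and let $w=0$ if there are none. By Dilworth's theorem [13], these targets can be partitioned into $w$ chains. The number $w$ is computable by bipartite matching [14].

**Theorem 1 (Exact budget threshold).** *Let $W$ be constant with all closed classes aperiodic, and let $\gamma>0$. The loop tracks if and only if every closed class contains a target and $r>w$.*

*Proof. Necessity.* Start from $x(0)=\mathbf 1$. A closed class without a target stays at $1$.

If $r\le w$, take a set $S$ of $r$ mutually unreachable targets on no cycle. The agents with a walk of positive length into $S$ form a nonempty set that is disjoint from $S$ and receives no arc from outside. As long as $S$ is selected, they stay at $1$, so $z_i=1$ on $S$. Since $\|z\|_\infty\le1$ and $s^2/(s+\gamma)$ increases with $s$, the support $S$ remains optimal forever.

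*Sufficiency.* Suppose every closed class contains a target and tracking fails. Let $x$ be a limit trajectory from Lemma 3. We show that $r\le w$.

Let $C$ be a closed class, $W_C$ its block and $\pi>0$ its stationary distribution. By Lemma 1, $\pi^\top|x_C|$ is nonincreasing on every trajectory, and it decreases strictly when an agent of $C$ with $z_i\ne0$ is selected. It is constant on $x$, so this never happens, and $x_C(k+1)=W_Cx_C(k)$ for all $k\in\mathbb Z$. Since $W_C^j\to\mathbf 1\pi^\top$, boundedness gives $x_C(k)=v_C\mathbf 1$ for a constant $v_C$.

The columns of $W^j$ outside the closed classes tend to zero. Letting $j\to\infty$ in $|x(k)|\le W^j|x(k-j)|$ therefore gives $\|x(k)\|_\infty=\max_C|v_C|$. Rescale so that $\max_Cv_C=\|x(k)\|_\infty=1$, and put $b:=\max(0,-\min_Cv_C)$.

Some target has $z_i=1$ at all times and is never selected, so Lemma 1(ii) always applies. If the common sign is positive, all selected agents have $z_i=1$. There are exactly $r$ of them, since otherwise adding the unselected target would increase $V$. They move to $\gamma/(r+\gamma)$. If the sign is negative, the control only raises opinions.

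In both cases the negative parts satisfy $x^-(k+1)\le Wx^-(k)$. The preceding limit argument then gives $x_i(k)\ge-b$ for all $i,k$. If a negative support occurs, then $b>0$ and some target stays at $-b$ without being selected. The support then consists of exactly $r$ agents at $-b$, which move to $-b\gamma/(r+\gamma)$.

Thus each step selects exactly $r$ agents, and moves each from an endpoint of $[-b,1]$ to its interior. An average giving positive weight to an interior value is interior, and an agent with interior free response is not selected. By induction along walks,

$$
i\in S(k)\ \text{ and a walk of length }\ell\ge1\text{ leads from }i\text{ to }j
\quad\Longrightarrow\quad j\notin S(k+\ell).
\tag{5}
$$

A target on a cycle of length $\ell$ is therefore selected at most once in each residue class modulo $\ell$, hence at most $\ell$ times.

Partition the other targets into $w$ chains. For one chain, take a path through its members $i_1,\dots,i_q$, reaching them at distances $0=d_1<\dots<d_q$. By (5), for each integer $t$ at most one index $j$ has $i_j\in S(t+d_j)$. The chain thus receives at most $K+d_q$ selections in $K$ consecutive steps. Summing gives $rK\le wK+O(1)$, so $r\le w$. ∎

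In particular, on a primitive network one target and budget one suffice at every penalty.

**Remark 1 (Failure on an open set).** Definition 1 covers all tie resolutions, and the necessity proof uses ties. The same obstruction can occur under every tie-breaking rule. Let a leader keep its opinion, let an untargeted relay average its own opinion with the leader's, and let $w$ followers copy the relay. Target the leader and the followers. If the relay starts above the leader, the leader starts above $0$, and $r\le w$, then Lemma 1(ii) shows that the leader is never selected.

**Remark 2 (Aperiodicity is needed).** Let agents 1 and 4 exchange opinions, and let $z_i=0.9x_1+0.1x_i$ for $i=2,3$. Take $\mathcal T=\{1,2,3\}$ and $r=2$, so that $r>w=0$. From $x(0)=(1,0,0,-1)^\top$, induction and Lemma 2 give $|z_1|=1$, $z_2=z_3$, $z_1z_2<0$ and $|z_2|\ge0.8$ at every step. Target 1 is never selected.

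### 3.2. Periodic Networks with Unit Budget or Two Targets

**Proposition 2 (Decidable periodic cases).** *Suppose $r=1$ or $|\mathcal T|\le2$. Then tracking on a periodic network is decidable from $\mathcal T$, $r$ and the zero patterns of the matrices $W(k)$.*

*Proof.* For $\|x\|_\infty\le1$, define the *pattern* of $x$ by keeping its entries equal to $\pm1$ and replacing the others by $0$. The pattern of $x$ and the graph of $W(k)$ determine the pattern of $z$. By Lemma 1(i), the control sets this pattern to zero on $S$ and leaves the rest unchanged.

Let $E$ be the set of targets with $|z_i|=1$. The possible values of $S\cap E$ depend only on the pattern of $z$. This is clear if $E$ is empty. Otherwise, for $r=1$ they are the singletons in $E$. For $r=|\mathcal T|=2$, we have $S\cap E=E$ unless the targets are at $1$ and $-1$, when either singleton is possible.

The pattern and $k\bmod N_c$ therefore evolve as a finite nondeterministic automaton, all of whose runs are realized by trajectories. An infinite run of nonzero patterns gives a trajectory of norm one. Conversely, if tracking fails, Lemma 3 gives such a run. Its existence is a cycle search in a finite graph. ∎

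## 4. A Contracting System with an Undecidable Constraint

This section builds a switched affine contraction that can satisfy a closed constraint at all times exactly when a given polynomial has no integer zero. The constraint forces the switching sequence to be hierarchical. Every tuple of depths in the hierarchy then occurs, and the depths can be read from the state.

### 4.1. Toeplitz Words and Probes

Fix a prime $p\ge31$ and the alphabet $\{1,\dots,p-1\}$. A word $X$ has *phase* $\varphi\in\mathbb Z/p\mathbb Z$ if $X_j\equiv j+\varphi\pmod p$ whenever $j+\varphi\not\equiv0$. The remaining positions are *holes*. A word with a phase is *regular*. Any three consecutive letters determine the phase, because for two candidate phases one of the three positions is a hole of neither.

The letters in the holes form the *derived word*. We call an infinite word *Toeplitz* if it and all its iterated derived words are regular. For a two-sided example, set $X_0=1$ and, for $j\ne0$, let $X_j$ be the residue of $j$ modulo $p$ after all factors $p$ are removed. This word is its own derived word. Every *tail* $X_tX_{t+1}\cdots$ of a Toeplitz word is Toeplitz. One-sided words are indexed from $0$.

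For a letter $c$, define a substitution of length $p$ by

$$
\phi_c(a)=c,\ c+1,\ \dots,\ p-1,\ a,\ 1,\ \dots,\ c-1 .
$$

A one-sided word of phase $c$ is the image under $\phi_c$ of its derived word. For a regular two-sided word $X$ with derived word $X'$, there is a constant $t_c$ such that

$$
\phi_c(\text{tail of }X'\text{ at }t)=\text{tail of }X\text{ at }pt+t_c
\qquad(t\in\mathbb Z).
\tag{6}
$$

For a one-sided word $X$ and a set $Y$ of letters, let $\nu_{c,Y}(X)$ be the first index $j$ at which exactly one of $X_j$ and $(\phi_cX)_j$ lies in $Y$, or $\infty$ if there is none. The words $\phi_cX$ and $\phi_c^2X$ agree outside their holes, where they carry $X$ and $\phi_cX$. Hence

$$
\nu_{c,Y}(\phi_cX)=p\,\nu_{c,Y}(X)+p-c.
\tag{7}
$$

A *probe* is a pair $(y,c)$, where $y=y_0\cdots y_{\ell-1}$ is a finite word, $2\le c\le p-1-\ell$, and no letter of $y$ lies in $\{c-1,\dots,c+\ell\}$. Put

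$$
Y_j:=\{y_j\}\cup\{c+i:\ 0\le i\le j,\ y_i=y_j\}.
$$

A one-sided word *triggers* the probe if it satisfies

$$
\nu_{c,\{c+j\}}<\min\{\nu_{c,\{c+j+1\}},\ \nu_{c,Y_j}\}
\qquad(0\le j<\ell).
\tag{8}
$$

By (7), $X$ triggers $(y,c)$ if and only if $\phi_cX$ does.

**Lemma 4 (A probe inspects every depth).** *Let $(y,c)$ be a probe.*

*(i) If $U$ begins with $y$, then $\phi_c^LU$ triggers it for every $L\ge0$.*

*(ii) If a Toeplitz word $X$ triggers it, then $X=\phi_c^LU$ for some $L\ge0$ and some Toeplitz word $U$ with $U_0=y_0$ and $U_j=y_j$ at every non-hole $j<\ell$.*

*Proof.* (i) It suffices to take $L=0$. The word $\phi_cU$ begins with $c,\dots,c+\ell$. Thus $\nu_{c,\{c+j\}}=j$ for $j<\ell$, and $\nu_{c,\{c+\ell\}}\ge\ell$. For $i\le j$, the conditions $y_i\in Y_j$ and $c+i\in Y_j$ are both equivalent to $y_i=y_j$. Hence $\nu_{c,Y_j}>j$.

(ii) While the word has phase $c$, replace it by its derived word. This preserves (8) and strictly decreases the finite number $\nu_{c,\{c\}}$. We reach a Toeplitz word $U$ that satisfies (8) and has phase different from $c$.

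We show by induction that $U_j\in Y_j\setminus\{c+j\}$ for $j<\ell$. By the induction hypothesis, the letter $c+j$ occurs in neither $U$ nor $\phi_cU$ before position $j$. Suppose $U_j=c+j$. Since the phase is not $c$, position $j$ is a hole, so $U_{j+1}=1$. Then

$$
\nu_{c,\{c+j+1\}}\le j+1\le\nu_{c,\{c+j\}},
$$

contrary to (8). Thus $U_j\ne c+j$ and $\nu_{c,\{c+j\}}=j<\nu_{c,Y_j}$. Since $c+j\in Y_j$, we get $U_j\in Y_j$.

In particular $U_0=y_0$. If $U_j\ne y_j$ at a non-hole, then $U_j=c+i$ for some $i<j$. Regularity gives $U_{j-i-1}=c-1$, which is not in $Y_{j-i-1}$, a contradiction. ∎

For each nonregular four-letter word $y$, choose $c\in\{2,8,14,20,26\}$ such that $(y,c)$ is a probe. This is possible because the five sets $\{c-1,\dots,c+4\}$ are disjoint. Call these the *defect probes*.

**Lemma 5 (Finitely many probes force the hierarchy).** *A two-sided word is Toeplitz if and only if none of its tails triggers a defect probe.*

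*Proof.* If a Toeplitz tail triggers $(y,c)$, then $y$ is regular by Lemma 4(ii).

Conversely, suppose no tail triggers a defect probe. By Lemma 4(i), every four-letter window is regular. Consecutive windows share three letters, so their phases are consistent and the whole word is regular. By (6) and (7), no tail of the derived word triggers a defect probe either. Iterating completes the proof. ∎

Call a one-sided word *marked at depth $L$* if it equals $\phi_4^LU$ with $U_0=2$. By Lemma 4, a Toeplitz word triggers the one-letter probe $(2,4)$ exactly when it is marked at some depth.

### 4.2. Reading the Depth from Discounted Sums

Let $0<\lambda\le1/10$. The *charge* of a finite word is its number of 5s minus its number of 1s. Let $N_j(X)$ be the charge of $X_0\cdots X_{j-1}$. With brackets denoting indicators, define

$$
A_b(X):=\sum_{j\ge0}\lambda^{j+1}[X_j=b],
\qquad
B(X):=\sum_{j\ge0}\lambda^{j+1}N_j(X)[X_j=2],
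$$

$$
D_{c,Y}:=\sum_{b\in Y}\big(A_b(X)-A_b(\phi_cX)\big),
\qquad D:=D_{4,\{2\}},
\qquad E:=B(X)-B(\phi_4X).
$$

**Lemma 6 (Probes and depths are readable).**

*(i) $\nu_{c,Y}<\nu_{c,Y'}$ if and only if $4D_{c,Y'}^2<D_{c,Y}^2$.*

*(ii) If $X$ is marked at depth $L$, then $D>0$ and $|E/D-L|\le2^{-L}$.*

*Proof.* (i) With $\nu=\nu_{c,Y}$ and $\lambda^\infty=0$, summing a geometric tail gives

$$
\tfrac89\lambda^{\nu+1}\le|D_{c,Y}|\le\tfrac{10}9\lambda^{\nu+1}.
$$

If $\nu_{c,Y}<\nu_{c,Y'}$, then $D_{c,Y}\ne0$ and $|D_{c,Y'}|\le\frac18|D_{c,Y}|$. Otherwise $|D_{c,Y'}|\ge\frac45|D_{c,Y}|$.

(ii) Write $\phi_4^L(a)=\Pi_L\,a\,\Pi_L'$, where $\Pi_L$ and $\Pi_L'$ do not depend on $a$. The substitution $\phi_4$ preserves charge, $\Pi_1$ has charge one, and $\Pi_{L+1}=\phi_4(\Pi_L)\Pi_1$. Hence $\Pi_L$ has charge $L$.

Put $q=p^L$ and $j_0=|\Pi_L|<q$. At position $j_0$, the words $X$ and $\phi_4X$ carry 2 and 4, both of charge zero. They agree at every other position before $j_0+q$. Therefore

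$$
D=\lambda^{j_0+1}(1+\epsilon_1),\qquad E=\lambda^{j_0+1}(L+\epsilon_2),
$$

where, using $|N_j|\le j$,

$$
|\epsilon_1|\le\tfrac{10}9\lambda^q\le\tfrac19,
\qquad
|\epsilon_2|\le\sum_{i\ge0}2(2q+i)\lambda^{q+i}\le5q\lambda^q .
$$

Since $q\ge L+1$, we obtain $|E/D-L|\le7q\,10^{-q}\le2^{1-q}\le2^{-L}$. ∎

### 4.3. Reduction from Diophantine Equations

**Proposition 3 (Constrained contractions encode integer zeros).** *From a polynomial $P\in\mathbb Z[Z_1,\dots,Z_m]$ one can compute*

- *finitely many affine maps $F_\sigma:\mathbb R^d\to\mathbb R^d$, $\sigma\in\Sigma$, with coefficients in $\mathbb Z[\lambda]$,*
- *a finite minimum of finite maxima of integer affine forms, denoted $\Psi$, and*
- *a rational $\lambda_0\in(0,1/10]$,*

*with the following property. For every $\lambda\in(0,\lambda_0]$, the system*

$$
\xi(t+1)=\lambda F_{\sigma(t)}(\xi(t)),\qquad
\xi(t)\in[-1,1]^d,\qquad
\Psi(\xi(t))\ge0\qquad(t\in\mathbb Z)
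\tag{9}
$$

*has a solution $(\xi,\sigma)$ if and only if $P$ has no zero in $\mathbb Z^m$. The numbers $|\Sigma|$ and $d$, and the formula for $\Psi$ apart from its coefficients, depend only on $m$ and a bound on $\deg P$.*

*Proof.* Take distinct primes $p_0,\dots,p_m\ge31$, and let $\Sigma$ be the product of their alphabets. A word over $\Sigma$ has $m+1$ *tracks*. Write $D_i,E_i$ for the quantities $D,E$ of track $i$.

*The rejection rule.* Choose an integer $R_*$ such that, whenever real numbers $R_0,\dots,R_m$ satisfy

$$
R_0>R_*,\qquad|R_i-R_0|<R_0/2\quad(1\le i\le m),
\tag{10}
$$

and integers $L_i\ge0$ satisfy $|R_i-L_i|\le2^{-L_i}$ for $0\le i\le m$, we have

$$
\big|P(R_1-R_0,\dots,R_m-R_0)-P(L_1-L_0,\dots,L_m-L_0)\big|<\tfrac12 .
\tag{11}
$$

Such an $R_*$ is computable. Indeed, $L_i\ge R_0/2-1$, so corresponding arguments differ by at most $2^{2-R_0/2}$. They are bounded by $R_0/2+2$, and the gradient of $P$ grows only polynomially.

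*Reject* a one-sided word in either of two cases:

- **(R1)** Some track triggers a defect probe.
- **(R2)** Every track triggers $(2,4)$, every $D_i$ is positive, and the ratios $R_i=E_i/D_i$ satisfy (10) and $|P(R_1-R_0,\dots,R_m-R_0)|<1/2$.

Suppose $P$ has no integer zero, and take a two-sided word with Toeplitz tracks. Lemma 5 excludes (R1). A tail satisfying (R2) would have all tracks marked. Lemma 6(ii) and (11) would then give an integer value of $P$ of modulus less than one. So no tail is rejected.

Suppose $P(a_1,\dots,a_m)=0$, and consider a two-sided word with no tail satisfying (R1). Its tracks are Toeplitz. Take $L_0$ large and $L_i=L_0+a_i$. The $L_i$-th derived word of track $i$ carries the letter 2 on a full residue class modulo $p_i$. By (6), the tails of track $i$ at all positions in some residue class modulo $p_i^{L_i+1}$ are marked at depth $L_i$. The Chinese remainder theorem gives a position common to all tracks. For large $L_0$, Lemma 6(ii) gives (10) there, and (11) gives (R2).

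Thus a two-sided word with no rejected tail exists exactly when $P$ has no integer zero.

*Affine form.* The *statistics* of a one-sided word are the values of all $A_b$ and $B$ on each track and on its images under the maps $\phi_c$. They lie in $[-1,1]$. For a letter $a$ of charge $\eta(a)$,

$$
A_b(aX)=\lambda\big([a=b]+A_b(X)\big),
\qquad
B(aX)=\lambda\big(B(X)+\eta(a)A_2(X)\big).
$$

Prepending $\phi_c(a)$ amounts to finitely many such updates. Hence each statistic of $\sigma X$ is $\lambda$ times an affine function of the statistics of $X$, with coefficients in $\mathbb Z[\lambda]$.

Apply Lemma 6(i) and clear the positive denominators $D_i$. Rejection becomes a finite disjunction of finite systems of inequalities $Q>0$, where each $Q$ is an integer polynomial in the statistics, independent of $\lambda$. Let $\Delta$ bound the degrees, and let $\xi(X)$ list all monomials of degrees $1,\dots,\Delta$ in the statistics. Then $\xi(\sigma X)=\lambda F_\sigma(\xi(X))$ for affine maps of the stated kind, and every $Q$ is affine in $\xi$. Let $\Psi$ be the minimum over systems of the maximum of $-Q$ within the system. A word is rejected exactly when $\Psi<0$.

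Choose $\lambda_0$ so that all maps $\lambda F_\sigma$ with $\lambda\le\lambda_0$ are $\frac12$-Lipschitz. For a given two-sided sequence $\sigma$, the only bounded solution of the recursion is then $\xi(t)=\xi(\sigma(t-1)\sigma(t-2)\cdots)$. These words are the tails of the reversed sequence, which proves the equivalence. ∎

## 5. Tracking under Periodic Switching

We now realize (9) with $\mathcal T=\{1,2,3\}$, $r=2$ and a fixed rational $\gamma>0$. Two leaders will be able to mask each other only while the constraint holds.

### 5.1. Generating the Switching Sequence

To make the construction independent of tie-breaking, we store the switching sequence in the initial state. Index the maps $F_\sigma$, with repetitions, by $s\in\{0,1\}^J$. Let $H(b)=\{1\}$ for $b>0$, $H(b)=\{0\}$ for $b<0$, and $H(0)=\{0,1\}$. For $v=(\xi,\omega,\rho)$ in the cube $[-1,1]^{d+J+1}$, consider

$$
\begin{gathered}
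s_j\in H(\omega_j)\quad(1\le j\le J),\qquad s_0\in H(\Psi(\xi)+\rho),\\
G:=\Big(F_{(s_1,\dots,s_J)}(\xi),\ \big(3\omega_j-2(2s_j-1)\rho\big)_{j=1}^J,\ \rho\Big),
\qquad v(t+1)=\lambda G .
\end{gathered}
\tag{12}
$$

**Lemma 7 (Autonomous form).** *Let $0<\lambda\le\lambda_0$.*

*(i) If (12) has a two-sided run in the cube with $s_0\equiv1$, then $P$ has no integer zero.*

*(ii) If $P$ has no integer zero, then from some $v(0)$ the forward run is unique, stays in the cube and has $s_0\equiv1$.*

*Proof.* (i) Since $\rho(t)=\lambda^j\rho(t-j)$ for all $j\ge0$, we have $\rho\equiv0$. The run therefore solves (9).

(ii) Take a solution of (9), with switching bits $s_j(t)$. For $t\ge0$ put

$$
\rho(t)=\lambda^t,\qquad
\omega_j(t)=2\lambda^t\sum_{i\ge0}\frac{2s_j(t+i)-1}{3^{i+1}} .
$$

These satisfy (12). The number $\omega_j(t)$ has the sign of $2s_j(t)-1$ and modulus in $[\lambda^t/3,\lambda^t]$, and $\Psi+\rho>0$. No argument of $H$ vanishes, so the run is unique. ∎

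The outputs $(G,s_0)$ can be computed by a fixed list of instructions of three types: rational affine combinations, positive parts $b_+$, and $H$. Maxima and minima reduce to the first two types. The choice of map is given coordinatewise by

$$
F_s(\xi)=\max_{s'}\big(F_{s'}(\xi)-C_0\operatorname{dist}(s,s')\big)
$$

for a large constant $C_0$, and the Hamming distance to a fixed $s'$ is affine in $s$. The coefficients and intermediate values have a computable bound, uniformly over the cube and over $\lambda\le\lambda_0$.

### 5.2. Computing with the Shared Amplitude

The untargeted agents are two *leaders* $\alpha,\beta$, an *anchor* $o$, one *register* per coordinate of $v$, and finitely many work *cells*. We use the same symbol for an agent and its opinion. Unless an update specifies otherwise, untargeted agents keep their opinions and targets copy $o$. Targets will only ever listen to untargeted agents.

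An agent *stores $y$ at scale $\varepsilon>0$* if its opinion is $\frac12+\varepsilon y$.

**Lemma 8 (Implementation by averaging and control).** *One can compute a rational $\mu\in(0,\frac12]$ and, for each rational $\lambda\in(0,\lambda_0]$, a finite sequence of rational row-stochastic updates with the following properties.*

*(i) Only cells and targets are overwritten, and every cell is overwritten. New values are averages of $\alpha$, $o$, the registers and agents overwritten earlier in the sequence.*

*(ii) Suppose $\alpha=1$, $o=0$, and the registers store a point $v$ of the cube at scale $\frac14$. Then, however ties are resolved, designated cells finally store at scale $\mu$ a pair $(G,s_0)$ allowed by (12).*

*The numbers of cells and updates depend only on the instruction list, not on its coefficients or on $\gamma$.*

*Proof.* We use a fresh cell for each result, so (i) will hold by construction. Assume the hypotheses of (ii). Every rational constant in $[0,1]$ is an average of $\alpha$ and $o$. Averaging with $\frac12$ reduces a scale by any desired rational factor. Averaging two agents at a common scale adds their stored numbers and halves the scale.

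If an agent has opinion $a_0+\varepsilon y$ for a known rational $a_0\in[-1,1]$, then the average

$$
\tfrac14(a_0+\varepsilon y)+\tfrac{2-a_0}4\,\alpha+\tfrac{1+a_0}4\,o
\tag{13}
$$

stores $y$ at scale $\varepsilon/4$.

Let $a,b$ be positive rational multiples of stored numbers, scaled so that $|a|,|b|\le1/20$. Averaging can give the targets the free responses

$$
(z_1,z_2,z_3)=\big(\tfrac34+a,\ \tfrac12+b,\ \tfrac12\big).
$$

All three are positive, $z_1$ is the largest, and $z_3\ge z_1/2$. Since $\frac94(1+\gamma)>2+\gamma$, an optimal support consists of target 1 and the larger of targets 2 and 3. Put $s=1$ if target 2 is selected, and $s=0$ otherwise. Then $s\in H(b)$, and after control

$$
x_1=\tfrac34+a+u,\qquad x_3=\tfrac12+(1-s)u,\qquad
u=-\frac{5/4+a+b_+}{2+\gamma}.
\tag{14}
$$

With $a=0$, applying (13) to $x_1$ at the next update implements $y\mapsto-y_+$. If $|y|\le C$, then $-y=C-(y+C)_+$, so negation and positive parts are available.

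An affine combination whose coefficients have absolute sum at most $C$ is an average of cells storing the inputs, their negatives, $\pm1$ and $0$. The weights are the absolute coefficients divided by $C$, with the remainder on $0$. This divides the common scale by $C$.

Finally, take $a=-b_+$ in (14). Then $u$ is a known constant, and applying (13) to $x_3$ stores $s\in H(b)$.

Choose $C$ uniformly in $\lambda$. All scales are then independent of $\lambda$, and we reduce the output scales to a common value $\mu$. ∎

### 5.3. Undecidability of Exact Tracking

We use the Davis–Putnam–Robinson–Matiyasevich theorem [15] in this form: there is an integer polynomial $Q(a,Z_1,\dots,Z_m)$ such that $Q(a,\cdot)$ has a zero in $\mathbb Z^m$ exactly when the Turing machine with index $a$ halts on empty input.

**Theorem 2 (Three targets and budget two).** *There are integers $n$ and $N_c$ with the following property. Given a rational $\gamma>0$ and a Turing machine, one can compute rational row-stochastic $n\times n$ matrices $W(0),\dots,W(N_c-1)$ such that, for the periodic loop with $\mathcal T=\{1,2,3\}$ and $r=2$:*

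*(a) if the machine halts on empty input, the loop tracks;*

*(b) otherwise, there is an initial state in $\mathbb R^n$ from which no trajectory converges to $0$.*

*Proof.* Apply the preceding constructions to $P=Q(a,\cdot)$. Put

$$
\lambda:=\min\Big\{\lambda_0,\frac{2\mu}3\Big\},\qquad
\delta:=\frac{\lambda}{4\mu}\le\frac16,\qquad
\kappa:=\frac{2\tau^2}{1+\mu}\in(0,1).
$$

These numbers are rational. Let $\zeta$ be the output cell for $s_0$. One period has five stages.

1. **Anchor.** The targets copy $o$. At the next update, $o$ takes their mean.
2. **Computation.** Perform the updates of Lemma 8.
3. **Write-back.** Each register takes the value $(1-\delta)(\alpha+o)/2+\delta y$, where $y$ is the opinion of the output cell for its coordinate of $G$.
4. **Exposure of $\alpha$.** Target 1 copies $\alpha$, and targets 2 and 3 take $\kappa\beta+(1-\kappa)o$. At the next update, $\alpha$ copies target 1.
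5. **Exposure of $\beta$.** Target 1 copies $\beta$, and targets 2 and 3 copy $\zeta$. At the next update, $\beta$ copies target 1.

The controller acts after every update. The machine and $\gamma$ affect only the weights, so $n$ and $N_c$ are fixed.

*Proof of (a).* Suppose some trajectory does not converge to $0$. We show that $P$ has no integer zero.

Stage 1 multiplies $o$ by $1-4/(6+3\gamma)\in(0,1)$, so $o\to0$. By Lemma 1, $|\alpha|$ and $|\beta|$ are nonincreasing. Pass to a limit trajectory from Lemma 3. On it, $o=0$ and $|\alpha|,|\beta|$ are constant. By Lemma 1(i), target 1 is never selected when it carries a nonzero leader in stage 4 or 5. In particular, $\alpha$ and $\beta$ are constant.

Let $M$ be the supremum of the absolute register opinions over all integer times. By Lemmas 1 and 8(i), all cells are bounded in modulus by $\max\{|\alpha|,M\}$. Stage 3 gives

$$
M\le(1-\delta)|\alpha|/2+\delta\max\{|\alpha|,M\},
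$$

so $M\le|\alpha|$.

If $\alpha=0$, all registers and cells vanish. Lemma 2, applied in stage 5, then forces $\beta=0$. The targets vanish too, contradicting the positive norm of the limit trajectory. We may therefore rescale so that $\alpha=1$.

Now $|y|\le1$ in stage 3, so every register is within $3\delta/2\le1/4$ of $1/2$. The registers thus store a point of the cube at scale $1/4$ in every period. By Lemma 8(ii), their next opinions are

$$
\tfrac12+\delta\mu G=\tfrac12+\tfrac14\lambda G .
$$

They therefore carry a two-sided run of (12).

Lemma 2 in stage 4 gives $\kappa|\beta|\ge\tau$, so $\beta\ne0$. In stage 5 it gives

$$
\tfrac12+\mu s_0=\zeta\ge\tau|\beta|\ge\frac{\tau^2}{\kappa}=\frac{1+\mu}2 .
$$

Hence $s_0=1$ in every period. By Lemma 7(i), $P$ has no integer zero.

*Proof of (b).* Suppose $P$ has no integer zero. Since $\tau^2/\kappa<\frac12+\mu$, we can choose $\beta_0>0$ with

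$$
\kappa\beta_0>\tau,\qquad \tau\beta_0<\tfrac12+\mu .
$$

Start with $\alpha=1$, $\beta=-\beta_0$ and $o=0$. Let the registers store the point $v(0)$ of Lemma 7(ii) at scale $1/4$, and set all other opinions to zero.

By induction on periods, the registers follow the run of Lemma 7(ii), and stage 2 produces $\zeta=\frac12+\mu$. Lemma 2 then shows that target 1 is selected in neither exposure, so $\alpha$, $\beta$ and $o$ are unchanged. Thus $\alpha=1$ forever, however ties are resolved. ∎

**Corollary 1 (Limits of a priori certificates).** *Fix a rational $\gamma>0$, and consider rational periodic networks with $n$, $N_c$, $\mathcal T$ and $r$ as in Theorem 2.*

*(i) Tracking is undecidable. Convergence to the goal from every initial state is also undecidable under any prescribed tie-breaking rule, including that of [2, Algorithm 1] with zero dead-band.*

*(ii) The tracking instances form a complete recursively enumerable set.*

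*(iii) No total computable function of the weights bounds the halving time on all tracking instances. The same holds for the least multiple $N$ of the period at which (4) holds on all trajectories with a common $a<1$.*

*Proof.* Both alternatives in Theorem 2 hold under every tie-breaking rule, which proves (i).

For fixed $K$, the assertion that all trajectories satisfy (3) is a first-order sentence over the real field. Such sentences are decidable [16]. Searching over $K$ therefore recognizes the tracking instances, by Proposition 1. Theorem 2 reduces the halting problem to this set, which proves (ii).

A computable bound on $K$ would make the search finite and decide tracking. The same argument applies to $N$. By periodicity, uniform validity of (4) is a first-order statement about the first $N$ steps, and it implies tracking. This proves (iii). ∎

## 6. Conclusion

For consensus goals on DeGroot networks, the tracking conditions of [2] can be sharpened to an exact graph criterion when the network is constant and its closed classes are aperiodic. Once every closed class is targeted, the minimum budget is $w+1$. For periodic networks, an exact test exists with budget one or at most two targets. With three targets and budget two, every sufficient test that always terminates must miss some networks that track.

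The results have two limitations. First, the undecidable instances are very large, use finely tuned weights and have agents that sometimes give zero weight to their own opinions. Theorem 2 makes no claim about typical networks or about those with positive self-weights. Second, constant networks with periodic closed classes fall outside Theorem 1, as Remark 2 shows. Their decidability for $r\ge2$ and $|\mathcal T|\ge3$ is left open.
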